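# lil' UCB Only Has to Beat the Runner-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lil' UCB algorithm stops when one arm has been sampled $a$ times as often as all other arms together. We show that, for Gaussian or bounded rewards, it may stop once one arm has been sampled $a$ times as often as the *runner-up*, with no correction for the number of arms. We also find exactly which ratios are valid, and the answer is the same for both rules. Suppose the confidence bound is $c>1$ times the one given by the law of the iterated logarithm (LIL), and put $\kappa=c^2(\sqrt a-1)^2/(1+a)$. If $\kappa>1$, the worst-case error probability over any number of arms is $\delta^{\kappa+o(1)}$. If $\kappa\le1$, as in the heuristic setting recommended for practice, it is at least $1/2$ however small $\delta$ is. On sparse problems with many arms, the runner-up rule lowers the attainable leading constant of the sample complexity from at least $46$ to the optimal $2$. The rule fails if empirical means are compared instead of counts, and it fails for general sub-Gaussian rewards.

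## 1 Introduction

This paper studies when to stop in the fixed confidence *best arm* problem. There are $n$ independent arms, and arm $i$ yields i.i.d. samples $X_{i,1},X_{i,2},\dots$ with unknown mean $\mu_i\in[0,1]$. For the analysis we label the arms so that $\mu_1\ge\dots\ge\mu_n$, and write $\Delta_i=\mu_1-\mu_i$. A procedure samples arms one at a time. It makes an *error* if it stops and outputs an arm other than arm 1. The error probability should be small for all values of the means, and few samples should be used.

The order of the sample complexity is well understood. Successive elimination [1] pays a factor $\log n$ for a union bound over the arms. Exponential-gap elimination [2] and the lil' UCB algorithm of Jamieson, Malloy, Nowak and Bubeck [3] remove this factor. Their doubly logarithmic terms were reduced in [4] and in the recent work on the gap-entropy conjecture [5, 6]. Track-and-Stop [7] attains the optimal constant as the error probability tends to zero. Stopping rules nevertheless keep track of how many competitors the leader has. The thresholds of [7, 8] depend on $n$, and LUCB++ [9] puts a $\log n$ in the confidence bound of the leader. In lil' UCB the competitors enter through a sum.

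To describe that rule, let $T_i(t)$ be the number of samples of arm $i$ up to time $t$, and let $\widehat\mu_{i,s}$ be the mean of its first $s$ samples. After sampling each arm once, lil' UCB always samples an arm maximizing the *index* $\widehat\mu_{i,T_i(t)}+U(T_i(t))$, where

$$U(s)=c\sqrt{\frac{2\ell(s)}{s}},\qquad \ell(s)=\log\frac{\log(bs+b')}{\delta}.$$

Here $c>1$, $b\ge1$, $b'\ge0$ and $0<\delta<\log(b+b')$. In the notation of [3], $c=(1+\beta)(1+\sqrt\varepsilon)\sqrt{1+\varepsilon}$, $b=1+\varepsilon$ and $b'\in\{0,2\}$. Write $T_{-i}$ for the vector of counts of the arms other than $i$. For $a>1$ and $p\in[1,\infty]$, consider the rule that stops and outputs $i$ as soon as

$$T_i(t)\ \ge\ 1+a\,\|T_{-i}(t)\|_p .\tag{1}$$

The rule of [3] is $p=1$, which we call the *sum rule*. Its proof of correctness relies on the sum: an arm of rank $i$ must outweigh $i-1$ better arms together, which makes the errors summable over $i$. We ask whether the sum is needed at all. The *runner-up rule* $p=\infty$ looks only at the two largest counts, and treats a million close competitors exactly as it treats one.

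Two tied arms show what can be hoped for. If they have $s$ and $as$ samples, their bonuses differ by about $(1-a^{-1/2})U(s)$. The difference of their empirical means has standard deviation $\sqrt{(1+1/a)/s}$. Stopping therefore takes a fluctuation of about $\sqrt{2\kappa\ell(s)}$ standard deviations, where

$$\kappa=\frac{c^2(\sqrt a-1)^2}{1+a}.$$

The LIL suggests that such a fluctuation is certain if $\kappa\le1$, and has probability about $\delta^\kappa$ otherwise. Our main result is that further arms change neither the threshold nor the exponent, even under the runner-up rule. With many arms, some confidence bounds do fail. However, only one arm can be the first to reach $s$ samples. Whatever luck took it there, it needs new luck to reach $as$ before another arm reaches $s$.

The closest earlier work is on *rank verification* with a fixed sample size. There an unadjusted test of the winner against the runner-up is valid for log-concave location families [10] and for a class of exponential families [11]. The idea of summing conditional errors over the disjoint events "$i$ wins" is taken from that literature; see [11]. Here the sampling is adaptive, the horizon is infinite, and the arms need not share a parametric family. The direct analogue of those results, which compares empirical means, is in fact false under lil' UCB sampling (Proposition 2).

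Two further works are related. Degenne et al. [8] relate the ratio of counts under an inflated UCB to the separation of confidence intervals. Li, Fan and Hong [12] analyze the most sampled arm under a fixed budget through boundary crossings of the individual indices, a viewpoint we also use. Neither treats the runner-up rule or the critical ratio.

## 2 Lower Bound

We begin with the limits that two nearly tied arms impose on every rule of the form (1). Throughout, $L=\log(1/\delta)$.

**Theorem 1.** *Fix $c,a>1$, $n\ge2$ and $p\in[1,\infty]$. Let the arms be Gaussian with unit variance, with fixed means $\mu_2>\dots>\mu_n$ and $\mu_1=\mu_2+\Delta$. Let $\mathrm{err}(\delta)=\liminf_{\Delta\downarrow0}\mathbb P(\text{error})$.*

1. *If $\kappa\le1$, then $\mathrm{err}(\delta)\ge1/2$ for every $\delta$.*
2. *If $\kappa>1$, then $\mathrm{err}(\delta)\ge\delta^\kappa L^{-2}$ for all sufficiently small $\delta$.*

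The condition $\kappa>1$ is equivalent to

$$a>a^*(c):=\left(\frac{c^2+\sqrt{2c^2-1}}{c^2-1}\right)^2 .$$

The critical ratio does not decrease with $n$. This settles the status of the *lil' UCB Heuristic*, which [3] recommends for practice while noting that it has no guarantee.

**Corollary 1.** *With $\varepsilon=0$, $\beta=1/2$, $a=1+10/n$ and $b'=2$, the worst-case error probability on unit-variance Gaussian arms is at least $1/2$, for every $n\ge2$ and every $\delta$.*

**Proof.** Here $c=3/2$ and $a\le6$, whereas $a^*(3/2)>10$. ∎

The choice $b'=2$ is the one that keeps the bonus defined when $\varepsilon=0$. The corollary concerns small gaps, so it does not conflict with the simulations in [3].

As in Farrell's lower bound [13], the proof of Theorem 1 studies an exact tie and then uses symmetry and continuity. It is given in Appendix A.

## 3 Procedure

Figure 1 states the procedure. Ties between indices may be broken arbitrarily.

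> **lil' UCB with the runner-up rule**
>
> **input:** confidence parameter $\delta$, and parameters $c>1$, $a>a^*(c)$
>
> **initialize:** take one sample from every arm
>
> **while** (largest count) $<1+a\cdot$(second largest count)
>
> $\qquad$ sample an arm maximizing $\widehat\mu_{i,T_i(t)}+U(T_i(t))$
>
> **output** the most sampled arm

*Figure 1: The case $p=\infty$ of (1).*

For a random variable $X$ let $\psi(\lambda)=\log\mathbb E e^{\lambda(X-\mathbb EX)}$. We call $X$ *sub-Gaussian* if $\psi(\lambda)\le\lambda^2/2$ for all $\lambda$. We call it *tilt sub-Gaussian* if $\psi$ is finite and $\psi''\le1$ everywhere; this stronger condition is called semi-log-concavity in [14]. Since $\psi''(\lambda)$ is the variance of an exponential tilt of $X$, the condition holds for Gaussians of variance at most 1 and for every distribution on an interval of length 2. Other noise levels are handled by rescaling $U$.

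When $\mu_1>\mu_2$, define

$$\mathbf H_1=\sum_{j\ge2}\frac1{\Delta_j^2},\qquad \mathbf H_3=\sum_{j\ge2}\frac{\log\log(e/\Delta_j^2)}{\Delta_j^2},\qquad \mathbf G=\max_{j\ge2}\frac1{\Delta_j^2}\log\frac{j\log(e/\Delta_j^2)}{\delta}.$$

**Theorem 2.** *Let $\kappa>1$ and $\eta>0$. There are $C,\delta_0>0$, depending only on $a,b,b',c,\eta$, such that the following holds for all $\delta\le\delta_0$, all $n\ge2$ and all tilt sub-Gaussian arms.*

1. *Let the sampling run forever. With probability at least $1-C\delta^\kappa L^3$, there is no time $t\ge n$ and no nonempty set $J\subseteq\{2,\dots,n\}$ with*
$$\min_{i\in J}T_i(t)\ \ge\ 1+a\max_{j\notin J}T_j(t).\tag{2}$$
*In particular, for every $p\in[1,\infty]$ the error probability is at most $C\delta^\kappa L^3$.*

2. *If $\mu_1>\mu_2$, then with probability at least $1-3\delta$ the procedure of Figure 1 stops, outputs arm 1, and its final counts satisfy*
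$$\sum_{j\ge2}T_j\le(2+\eta)c^2(\mathbf H_1L+\mathbf H_3)+C\Delta_2^{-2}L,\qquad T_1\le C\,\mathbf G .$$

Part 1 says more than correctness. Whenever the sorted counts show a gap as in (2), at any position, the best arm lies above the gap.

For general sub-Gaussian arms the runner-up rule is invalid (Proposition 3), but every finite $p$ works.

**Theorem 3.** *Let $\kappa>1$ and $p<\infty$. There are $C,\delta_0>0$, depending only on $a,b,b',c,p$, such that the error probability of (1) is at most $C\delta^\kappa L^3$ for all $\delta\le\delta_0$, all $n\ge2$ and all sub-Gaussian arms.*

Theorems 1 and 3 give the exact error exponent of the original algorithm in its original model. For the setting $\varepsilon=0.01$, $\beta=1$, $a=9$ suggested in [3], it is $\kappa\approx1.96$. The error bound in [3] has exponent $1/2$.

Any $c>1$ is allowed in Theorem 2, so the coefficient of $\mathbf H_1L$ can be brought arbitrarily close to 2, uniformly in $n$ and the gaps. Our bounds hold with high probability, and may be compared with two lower bounds in expectation. Take unit-variance Gaussian arms and any procedure that finds the best arm with probability at least $1-\delta$ on all such instances, where $\delta\le1/16$. It uses at least $2\mathbf H_1\log(1/(2.4\delta))$ samples [15, Theorem 4]. Averaged over relabelings of the arms, it samples the best arm at least a constant multiple of $\max_{j\ge2}\Delta_j^{-2}\log(j/\delta)$ times [9]. The latter quantity is $\mathbf G$ without the iterated logarithm. We do not improve the order of the total sample complexity given in [4, 5, 6].

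## 4 Proof of Theorems 2 and 3

In this section $\kappa>1$ and all arms are sub-Gaussian. The letter $C$ denotes constants that depend only on the parameters listed in the theorems and may change from line to line. We assume that $\delta$ is small in terms of the same parameters. Put

$$\rho=\delta^\kappa L^3,\qquad \theta=1-\sqrt\kappa/c\in(0,1).$$

We have $0\le s\ell'(s)\le1/\log(b+b')$. Hence, for real $1\le k\le s$,

$$0\le\ell(s)-\ell(k)\le C\log\frac sk,\qquad 0\le\sqrt s\,U(s)-\sqrt k\,U(k)\le\frac{C\log(s/k)}{\sqrt{\ell(s)}}.\tag{3}$$

Also $d\log U/d\log s\le-1/4$ wherever $\ell(s)\ge2/\log(b+b')$, which is everywhere for small $\delta$. So

$$U(k)\ \ge\ (s/k)^{1/4}\,U(s)\ \ge\ \Big(1+\frac{s-k}{4s}\Big)U(s).\tag{4}$$

Finally, $|\ell(s)-L-\log\log(es)|\le C$. Since $\kappa>1$, this gives

$$\sum_{m\ge0}\ell(e^m)^3e^{-\kappa\ell(e^m)}\le C\rho.\tag{5}$$

The first lemma is a finite LIL, proved by the usual peeling argument (compare [3, Lemma 1]).

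**Lemma 1.** *Let $S_k$ be the partial sums of i.i.d. centered sub-Gaussian variables. For $0<u\le u'$ and $z\ge1$,*

$$\mathbb P\big(\exists k\in[u,u']:S_k\ge z\sqrt k\big)\le2\big(1+2z^2\log(u'/u)\big)e^{-z^2/2}.\tag{6}$$

*For every $\gamma\ge\kappa$,*

$$\mathbb P\big(\exists k\ge1:S_k\ge\sqrt{2\gamma k\ell(k)}\big)\le C\gamma e^{-\gamma}\rho.\tag{7}$$

**Proof.** Let $q=1+z^{-2}$. Cover $[u,u']$ by at most $1+2z^2\log(u'/u)$ intervals $[v,qv]$. By Hoeffding's maximal inequality, each contributes at most $e^{-z^2/(2q)}\le2e^{-z^2/2}$. This proves (6).

Now apply (6) on $[e^m,e^{m+1}]$ with $z^2=2\gamma\ell(e^m)$. As $\ell\ge1$, the result is at most $10\gamma e^{\kappa-\gamma}\ell(e^m)e^{-\kappa\ell(e^m)}$. Summing with (5) proves (7). ∎

Denote the index of arm $i$ after $k$ samples, and its running minimum, by

$$B_i(k)=\widehat\mu_{i,k}+U(k),\qquad M_i(s)=\min_{k\le s}B_i(k).$$

These depend only on the samples of arm $i$. When arm $i$ receives its $(k+1)$th sample, $B_i(k)$ is at least the current index of every other arm. Therefore

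$$M_i(T_i(t)-1)\ge M_j(T_j(t))\qquad\text{whenever } j\ne i\text{ and }T_i(t)\ge2.\tag{8}$$

Let $\mathcal E_j$ be the event that $B_j(k)>\mu_j+\theta U(k)$ for all $k$. Since $(1-\theta)U(k)=\sqrt{2\kappa\ell(k)/k}$, (7) gives $\mathbb P(\mathcal E_j^c)\le C\rho$. By (4),

$$\text{on }\mathcal E_j,\qquad B_j(k)>\mu_j+U(s)\quad\text{whenever }k\le\theta^4s.\tag{9}$$

The next lemma replaces the union bound. It bounds the chance that an index stays above a level for $r$ samples, *relative to* the chance that it does so for $s$ samples. The latter may be arbitrarily small.

**Lemma 2.** *Consider a tilt sub-Gaussian arm with mean $\mu$. Let $1\le s<r$ be integers with $h:=U(s)-U(r)\ge4/\sqrt s$. Then for every real $y$,*

$$\mathbb P(M(r)\ge y)\ \le\ 2e^6\exp\Big(-\frac r2\big(\min\{y-\mu,U(s)\}-U(r)\big)_+^2\Big)\,\mathbb P(M(s)>y).$$

**Proof.** We may assume $\mu=0$. Put $w=2/\sqrt s$.

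**Step 1: A typical path.** We claim that every centered sub-Gaussian arm satisfies

$$\mathbb P\big(M(s)>U(s)-w,\ \ \widehat\mu_s\le w\big)\ge1/2.\tag{10}$$

Outside an event of probability $C\rho$, (9) gives $B(k)>U(s)$ for $k\le\theta^4s$. For $\theta^4s<k\le s$, (4) gives

$$k\big(U(k)-U(s)\big)\ge\tfrac14\theta^4(s-k)U(s)\ge(s-k)w,$$

because $\sqrt s\,U(s)\ge c\sqrt{2\ell(1)}$ is large. For these $k$, the inequality $B(k)\le U(s)-w$ thus forces $k\widehat\mu_k\le-sw$. By the maximal inequality, this happens for some $k\le s$ with probability at most $e^{-2}$. Also $\mathbb P(\widehat\mu_s>w)\le e^{-2}$. Since $C\rho+2e^{-2}\le1/2$, (10) follows.

**Step 2: Low levels.** Put $v=y-U(s)+w$. If $v\le0$, then $\mathbb P(M(s)>y)\ge1/2$ by (10). Chernoff's bound gives $\mathbb P(M(r)\ge y)\le\exp(-\frac r2(y-U(r))_+^2)$, and the lemma follows.

**Step 3: High levels.** Suppose $v>0$. Put $d=h-w\ge w$, so that $y-U(r)=v+d$. If $X\le v$ almost surely, then $\mathbb P(M(r)\ge y)=0$ and we are done. Otherwise there is $\lambda>0$ with $\psi'(\lambda)=v$. From $\psi''\le1$ we get

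$$\lambda\ge v,\qquad I:=\lambda v-\psi(\lambda)=\sup_x\,\big(xv-\psi(x)\big)\ge v^2/2.$$

Let $\mathbb Q$ be the law under which the samples are i.i.d. with density $e^{\lambda x-\psi(\lambda)}$ relative to their original law. On the first $k$ samples,

$$d\mathbb P/d\mathbb Q=\exp\big(-k[I+\lambda(\widehat\mu_k-v)]\big).$$

Under $\mathbb Q$ the variable $X-v$ is centered and sub-Gaussian, because $\psi(\lambda+x)-\psi(\lambda)-x\psi'(\lambda)\le x^2/2$. Applying (10) to it gives $\mathbb Q(M(s)>y,\ \widehat\mu_s\le v+w)\ge1/2$. Hence

$$\mathbb P(M(s)>y)\ge\tfrac12e^{-s(I+\lambda w)}.$$

In the other direction,

$$\mathbb P(M(r)\ge y)\le\mathbb P(\widehat\mu_r\ge v+d)\le e^{-r(I+\lambda d)}\,\mathbb Q(\widehat\mu_r\ge v+d)\le e^{-r(I+\lambda d+d^2/2)}.$$

Let $v_0=\min\{v,w\}$. Since $r>s$ and $rd\ge sw$, the difference of the two exponents satisfies

$$\begin{aligned}(r-s)I+\lambda(rd-sw)+\frac{rd^2}2&\ge\frac{(r-s)v_0^2}2+v_0(rd-sw)+\frac{rd^2}2\\&=\frac r2(v_0+d)^2-s\Big(\frac{v_0^2}2+v_0w\Big)\ \ge\ \frac r2(v_0+d)^2-6.\end{aligned}$$

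It remains to note that $v_0+d=\min\{y,U(s)\}-U(r)$. ∎

**Lemma 3.** *If the arms are tilt sub-Gaussian, the probability that (2) holds for some $t$ and some nonempty $J\subseteq\{2,\dots,n\}$ is at most $C\rho$.*

**Proof.**

**Step 1: Reduction to fixed sample sizes.** Fix $m\ge0$ and write $\ell=\ell(e^m)$. Split $[e^m,e^{m+1})$ into $\lceil\ell\rceil$ intervals whose endpoints have equal ratios. Consider one of them that contains an integer. Let $u$ and $s$ be its smallest and largest integers, and put

$$r=\lceil au\rceil,\qquad\alpha=ae^{-1/\ell}>1,\qquad h=U(s)-U(r).$$

Then $r\ge\alpha s$. As $U$ is decreasing, (3) gives

$$\sqrt s\,h\ \ge\ \sqrt s\,\big(U(s)-U(\alpha s)\big)\ \ge\ (1-a^{-1/2})c\sqrt{2\ell}-C/\sqrt\ell\ \ge\ 4.\tag{11}$$

For $J\subseteq\{2,\dots,n\}$ put $Y_J=\max_{j\notin J}M_j(s)$. Suppose (2) holds with $\max_{j\notin J}T_j(t)\in[u,s]$. Then $T_i(t)-1\ge r$ for all $i\in J$. By (8), the following event occurs:

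$$A=\Big\{\min_{i\in J}M_i(r)\ge Y_J\ \text{ for some nonempty }J\subseteq\{2,\dots,n\}\Big\}.$$

**Step 2: Removing the number of arms.** Define the following function of the samples of arm 1:

$$W=2e^6\exp\Big(-\frac r2\big(\min\{M_1(s)-\mu_1,U(s)\}-U(r)\big)_+^2\Big).$$

Fix $J$ and condition on the arms outside $J$. This fixes $Y_J$, and $Y_J-\mu_i\ge M_1(s)-\mu_1$ for every $i\in J$. Apply Lemma 2 to each of the independent arms in $J$ with $y=Y_J$, and then average over the arms outside $J\cup\{1\}$. This gives

$$\mathbb P\Big(\min_{i\in J}M_i(r)\ge Y_J\ \Big|\ \text{arm }1\Big)\le W^{|J|}\ \mathbb P\Big(\min_{i\in J}M_i(s)>Y_J\ \Big|\ \text{arm }1\Big).$$

The event on the right says that the values $M_i(s)$ in $J$ strictly exceed all those outside $J$. For different sets $J$ of the same size, these events are disjoint. Summing over $J$ therefore yields

$$\mathbb P(A\mid\text{arm }1)\le\min\Big\{1,\sum_{k\ge1}W^k\Big\}\le2W.$$

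**Step 3: Averaging over the best arm.** Put

$$Z=\max_{\theta^4s<k\le s}\sqrt k\,(\mu_1-\widehat\mu_{1,k})_+,\qquad D=(1-a^{-1/2})c\sqrt{2\ell}-C_1/\sqrt\ell .$$

By (3) and (11), we can choose the constant $C_1$ so that $0<D\le\sqrt s\,h$ and

$$\sqrt k\,\big(B_1(k)-\mu_1\big)\ \ge\ \sqrt k\,U(k)-Z\ \ge\ \sqrt s\,U(r)+D-Z\qquad(\theta^4s<k\le s).$$

Suppose $\mathcal E_1$ holds and $Z\le D$. The right side is then positive, so $B_1(k)-\mu_1\ge U(r)+(D-Z)/\sqrt s$ for these $k$. This lower bound is at most $U(s)$, so by (9) it holds for smaller $k$ as well. With $\bar Z=\min\{Z,D\}$, we obtain on all of $\mathcal E_1$

$$W\le2e^6\exp\Big(-\frac\alpha2(D-\bar Z)^2\Big)\le2e^6\exp\Big(-\frac{\alpha D^2}{2(1+\alpha)}+\frac{\bar Z^2}2\Big).$$

The last step uses $\min_z\{\alpha(D-z)^2+z^2\}=\alpha D^2/(1+\alpha)$.

The definitions of $\alpha$ and $D$ give $\alpha D^2/(2(1+\alpha))\ge\kappa\ell-C$. By (6), $\mathbb P(Z>z)\le C(1+z^2)e^{-z^2/2}$ for all $z\ge0$, so

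$$\mathbb Ee^{\bar Z^2/2}=1+\int_0^Dze^{z^2/2}\,\mathbb P(Z>z)\,dz\le C\ell^2.$$

Consequently

$$\mathbb E[W\mathbf 1_{\mathcal E_1}]\le C\ell^2e^{-\kappa\ell}.\tag{12}$$

By Step 2, $\mathbb P(A\cap\mathcal E_1)$ obeys the same bound. Sum over the $\lceil\ell\rceil$ intervals, sum over $m$ using (5), and add $\mathbb P(\mathcal E_1^c)$. The total is at most $C\rho$. ∎

The remaining two lemmas need only sub-Gaussian arms. Step 2 of Lemma 4 adapts the rank argument of [3, Lemma 3]. Lemma 5 is [3, Lemma 2] with the leading constant tracked.

**Lemma 4.** *If $p<\infty$, the probability that (1) holds for some $t\ge n$ and some $i\ge2$ is at most $C\rho$.*

**Proof.** Put $R_i=((i-1)/2)^{1/p}$, and choose a constant $i_0$ with $\theta R_{i_0}^{1/4}\ge2$.

**Step 1: Arms $2\le i\le i_0$.** Condition (1) implies $T_i(t)\ge1+aT_1(t)$. Use the intervals and notation of Lemma 3. If $T_1(t)\in[u,s]$, then (8) gives $B_i(r)\ge M_1(s)$. By Chernoff's bound, this has probability at most $W$ given arm 1. The proof of (12) used only that arm 1 is sub-Gaussian. Summing as before, each of these arms contributes at most $C\rho$.

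**Step 2: Arms $i>i_0$.** The events $\mathcal E_j$ are independent. So the probability that more than half of $\mathcal E_1,\dots,\mathcal E_k$ fail for some $k$ is at most $\sum_{k\ge1}2^k(C\rho)^{(k+1)/2}$, which is at most a constant times $\rho$. Exclude this event.

Suppose arm $i$ satisfies (1), and put $r=T_i(t)-1$. At least $(i-1)/2$ arms $j<i$ satisfy $\mathcal E_j$, so one of them has $T_j(t)\le r/R_i$. By (8) and (4),

$$B_i(r)\ge M_j(T_j(t))>\mu_j+\theta U(T_j(t))\ge\mu_i+\theta R_i^{1/4}U(r).$$

Thus $\widehat\mu_{i,r}-\mu_i\ge\sqrt{2\gamma_i\ell(r)/r}$, where $\gamma_i=c^2(\theta R_i^{1/4}-1)^2\ge\kappa$. By (7), this happens for some $r$ with probability at most $C\gamma_ie^{-\gamma_i}\rho$. Since $\gamma_i$ grows like a power of $i$, the sum over $i$ is at most $C\rho$. ∎

**Lemma 5.** *Let $\mu_1>\mu_2$. With probability at least $1-C\rho-2\delta$, for all $t$,*

$$\sum_{j\ge2}T_j(t)\le(2+\eta)c^2(\mathbf H_1L+\mathbf H_3)+C\Delta_2^{-2}L,\qquad\max_{j\ge2}T_j(t)\le C\,\mathbf G.$$

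**Proof.**

**Step 1: One arm.** On $\mathcal E_1$ the index of arm 1 always exceeds $\mu_1$. Hence $T_j(t)\le N_j:=\min\{k:B_j(k)\le\mu_1\}$ for $j\ge2$.

Fix $\zeta\in(0,1)$ with $2/(1-\zeta)^2<2+\eta$, and let $\tau_j\ge1$ solve $U(\tau_j)=(1-\zeta)\Delta_j$. By (4), $\tau_j\le CL^2\Delta_j^{-4}$, so

$$\ell(\tau_j)\le L+\log\log(e/\Delta_j^2)+\log L+C.$$

Since $\tau_j=2c^2\ell(\tau_j)/((1-\zeta)\Delta_j)^2$, for small $\delta$ we get

$$\tau_j+1+\frac4{\zeta^2\Delta_j^2}\le\frac{(2+\eta)c^2}{\Delta_j^2}\big(L+\log\log(e/\Delta_j^2)\big).\tag{13}$$

For an integer $k\ge\tau_j$, the event $N_j>k$ implies $\widehat\mu_{j,k}-\mu_j>\zeta\Delta_j$. It therefore has probability at most $e^{-k\zeta^2\Delta_j^2/2}$. So the independent variables $V_j=\frac12\zeta^2\Delta_j^2(N_j-\tau_j-1)_+$ satisfy $\mathbb P(V_j>x)\le e^{-x}$ for $x\ge0$.

**Step 2: All arms.** For $0\le\lambda\le1/2$ we have $\mathbb Ee^{\lambda V_j}\le(1-\lambda)^{-1}\le e^{2\lambda}$. Chernoff's bound with parameter $\Delta_2^2/2$ shows that, with probability at least $1-\delta$,

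$$\sum_{j\ge2}V_j/\Delta_j^2\le2\mathbf H_1+2\Delta_2^{-2}L.$$

Also, with probability at least $1-\delta$, $V_j\le\log(j^2/\delta)$ for all $j\ge2$. Both claims now follow from (13) and $N_j\le\tau_j+1+2V_j/(\zeta\Delta_j)^2$. ∎

Lemma 3 is part 1 of Theorem 2, and Lemma 4 gives Theorem 3. For part 2 of Theorem 2, intersect the good events of Lemmas 3 and 5. Since $\kappa>1$, the intersection has probability at least $1-C\rho-2\delta\ge1-3\delta$. On it, no suboptimal arm meets the stopping condition and the suboptimal counts stay bounded. So arm 1 eventually meets the condition, and at that time $T_1\le2+a\max_{j\ge2}T_j\le C\mathbf G$. This proves Theorem 2.

## 5 Implementation and Examples

The runner-up rule needs only the two largest counts, which can be updated in constant time per sample. We have not optimized the constants $C$ and $\delta_0$, and we report no simulations. Instead we give three examples, which show what the rule gains and where the phenomenon ends.

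**The cost of the sum.** Take unit-variance Gaussian arms with $\mu_1=\Delta$ and all other means 0. Different parameter settings should be compared at their true confidence. So let $\nu$ be the worst-case error probability of a procedure over all unit-variance Gaussian instances with $n$ arms.

For the runner-up rule, Theorem 2 gives $\nu\le\delta$ for small $\delta$. As $\delta\to0$, with probability tending to one, it uses at most

$$\big((2+\eta)c^2+C/n+o(1)\big)\,\mathbf H_1\log(1/\nu)$$

samples. The coefficient can be made arbitrarily close to 2 when $n$ is large. No valid setting of the sum rule comes near this.

**Proposition 1.** *Let $p=1$ and $\kappa>1$, and fix $n$ larger than an absolute constant. On the instance above, with probability tending to one as $\delta\to0$, at least $46\,\mathbf H_1\log(1/\nu)$ samples are used.*

**Proof.** Theorem 1 gives $\log(1/\nu)\le(\kappa+o(1))L$, so we need only consider runs that stop within $L^2$ samples. Put $\zeta=(n-1)^{-1/4}<1/3$. By Theorem 2 and a union bound, with probability tending to one there is no error and $|\widehat\mu_{i,k}-\mu_i|\le\zeta U(k)$ for all $i$ and all $k\le L^2$.

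At the stopping time let $s=\min_{j\ge2}T_j$ and $r=T_1-1\ge a(n-1)s$. The last sample went to arm 1, so by (4),

$$(1-\zeta)U(s)\le\Delta+(1+\zeta)U(r)\le\Delta+2\zeta U(s).$$

Hence $s\ge2c^2(1-3\zeta)^2\ell(1)/\Delta^2$. The total number of samples is at least

$$(1+a)(n-1)s\ \ge\ (1-o(1))\,2(1-3\zeta)^2\Big(\frac{1+a}{\sqrt a-1}\Big)^2\mathbf H_1\log(1/\nu).$$

With $x=\sqrt a-1$, the fraction equals $x+2+2/x\ge2+2\sqrt2$. Finally, $2(2+2\sqrt2)^2>46$. ∎

**Means in place of counts.** The LIL stopping criterion of [3] stops when the confidence interval of the empirical leader lies above all the others. Its intervals contain a $\log n$. Theorem 2 might suggest deleting that term as well, which would bound the widths independently of $n$. The next result shows that this is not valid.

**Proposition 2.** *Fix $c$, $\delta$ and $V>0$. Run lil' UCB sampling with any stopping and output rule that is symmetric in the arms and stops, at the latest, when one empirical mean leads all the others by at least $V$. Its worst-case error probability on unit-variance Gaussian arms tends to 1 as $n\to\infty$.*

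**Proof.** First let all means be 0. With probability tending to one, some arm $i$ has $X_{i,1}\in[0,1]$ and $X_{i,2}\ge2(1+U(1)+V)$. Unless the procedure stops first, this arm is sampled a second time. Indeed $B_i(1)>0$, while the index of any arm sampled infinitely often tends to 0.

At that moment every other index, and hence every other empirical mean, is at most $1+U(1)$. After the sample, arm $i$ leads by at least $V$. So the procedure stops with probability $1-o(1)$, and by symmetry it outputs arm 1 with probability at most $1/n$. Now raise $\mu_1$ slightly and use the continuity argument at the start of Appendix A. ∎

**General sub-Gaussian rewards.** Bandit guarantees for bounded or Gaussian rewards usually extend to all sub-Gaussian rewards. This one does not.

**Proposition 3.** *For every $a$, $c$ and $\delta$, the supremum of the error probability of the runner-up rule over all $n$ and all sub-Gaussian arms is 1.*

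**Proof.** Let $\bar U=\sup_sU(s)$ and $R=(a+1)(1+\bar U)$, and fix an integer $m\ge1$. Arm 1 always returns 1. With probability $q=m/(n-1)$, a sample of any other arm is a uniform element of $\{R,R^2,\dots,R^{m^3}\}$. Otherwise it is 0.

Put $K=R^{m^3}$. For large $n$ these arms have mean below 1, and we check that they are sub-Gaussian. If $|\lambda|\ge2K$, then $\psi(\lambda)\le|\lambda|K\le\lambda^2/2$. If $|\lambda|\le2K$, then $\psi''(\lambda)\le qK^2e^{2K^2}/(1-q)\le1$, which gives the same bound.

With probability at least $1-e^{-m}-1/(2m)$, some first sample of arms $2,\dots,n$ is nonzero and all the nonzero ones are distinct. Let $x$ be the largest, and let $i$ be its arm. Every other arm has index at most $x/R+\bar U\le x/(a+1)$. Arm $i$ has index greater than $x/k$ after $k$ samples. So it is sampled without interruption until its count is at least $1+a$, and it is then output. Letting $m\to\infty$ finishes the proof. ∎

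## A Proof of Lower Bound

We use the notation of Section 4. Translate the means so that $\mu_2=0$. Let $\mathbb P_\Delta$ be the law of the samples when $\mu_1=\Delta$, let $T$ be the stopping time, and let $\widehat i$ be the output.

Ties between indices have probability zero, so arms 1 and 2 are symmetric under $\mathbb P_0$. For fixed $t$, the event $\{T\le t,\ \widehat i\ne1\}$ depends on finitely many Gaussian samples, so its probability is continuous in $\Delta$. Letting $t\to\infty$ gives

$$\mathrm{err}(\delta)\ \ge\ \mathbb P_0(T<\infty,\ \widehat i\ne1)\ \ge\ \tfrac12\,\mathbb P_0(T<\infty).\tag{14}$$

From now on we work under $\mathbb P_0$. The sum rule stops last among the rules (1), so it suffices to bound $\mathbb P_0(T<\infty)$ from below for $p=1$.

**Step 1: A condition that forces stopping.** Let $N=\sum_{j\ge3}\min\{k:B_j(k)\le0\}$, which is almost surely finite. For an integer $s$ put

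$$r=\lceil a(s+\sqrt s)\rceil,\qquad y=\frac{1+\sqrt a}{1+a}\,U(s)\in(0,U(s)).$$

We claim that $T<\infty$ whenever

$$N\le\sqrt s\qquad\text{and}\qquad B_1(s)<y<M_2(r).\tag{15}$$

As long as arm 2 has at most $r$ samples, its index exceeds $y$. During that time arm 1 receives at most $s$ samples, and the remaining arms receive at most $N$ in total. So arm 2 satisfies (1) by the time it has $r+1$ samples.

**Step 2: The probability at one scale.** Fix $\vartheta\in(0,1)$, on which constants may now depend. Write $\ell=\ell(s)$ and $\xi=(s\ell)^{-1/2}$, and define

$$F_s=\{B_1(s)\le y-\xi\}\ \cap\ \{B_2(k)\ge y+\xi\ \text{ for all }k\in[\vartheta s,r]\}.$$

We claim that if $\ell$ is sufficiently large and $s\ge\ell^2$, then

$$\mathbb P_0(F_s)\ge e^{-\kappa\ell}/(C\ell).\tag{16}$$

Note that (3) holds for every $\delta$, and that (4) holds on $[\vartheta s,\infty)$ because $\ell$ is large.

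The differences $\widehat\mu_{2,k}-\widehat\mu_{2,r}$, $k\le r$, are independent of $\widehat\mu_{2,r}$. Comparing covariances shows that they are distributed as a standard Brownian motion at the times $1/k-1/r$. By (4),

$$U(k)-U(r)\ge g\,(1/k-1/r)\quad\text{for }k\in[\vartheta s,r],\qquad\text{where }g=\vartheta sU(r)/4.$$

A Brownian motion stays above the line $x\mapsto-K\xi-gx$ with probability $1-e^{-2K\xi g}$. Since $\xi g\ge1/C$, this is at least $1/2$ for a suitable constant $K$. On that event $B_2(k)\ge B_2(r)-K\xi$ throughout $[\vartheta s,r]$. Therefore

$$\mathbb P_0(F_s)\ge\tfrac12\,\mathbb P_0\big(B_1(s)\le y-\xi\big)\,\mathbb P_0\big(B_2(r)\ge y+(K+1)\xi\big)=\tfrac12\,\bar\Phi(z_1)\,\bar\Phi(z_2),$$

where $\bar\Phi$ is the standard normal tail. Using $\sqrt{r/s}=\sqrt a+O(1/\ell)$ and (3), the two arguments are

$$\begin{aligned}z_1&=\sqrt s\,\big(U(s)-y+\xi\big)=\frac{\sqrt a(\sqrt a-1)}{1+a}\,c\sqrt{2\ell}+O(\ell^{-1/2}),\\ z_2&=\sqrt r\,\big(y-U(r)+(K+1)\xi\big)=\frac{\sqrt a-1}{1+a}\,c\sqrt{2\ell}+O(\ell^{-1/2}).\end{aligned}$$

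Thus $(z_1^2+z_2^2)/2=\kappa\ell+O(1)$. The bound $\bar\Phi(z)\ge e^{-z^2/2}/(Cz)$ for $z\ge1$ now gives (16).

**Step 3: The case $\kappa>1$.** Take $\vartheta=\theta^4$ and $s=\lceil L^3\rceil$, so that $\ell(s)=L+\log\log L+O(1)$. Let $F'$ be the event that $B_2(k)>y$ for all $k\le\vartheta s$. By (9), $\mathbb P_0(F')\ge1/2$ for small $\delta$. Both $F_s$ and $F'$ are nondecreasing in the samples of arm 2 and nonincreasing in those of arm 1. By Harris's inequality they are positively correlated.

The variable $N$ is independent of both events. Moreover $\mathbb P_0(N\le\sqrt s)\to1$ as $\delta\to0$, because $U(\lfloor\sqrt s/n\rfloor)\to0$ and $\mu_j<0$ for $j\ge3$. By (15) and (16), for small $\delta$,

$$\mathbb P_0(T<\infty)\ \ge\ \tfrac14\mathbb P_0(F_s)\ \ge\ \frac{\delta^\kappa}{CL(\log L)^\kappa}\ \ge\ 2\delta^\kappa L^{-2}.$$

With (14), this proves part 2.

**Step 4: The case $\kappa\le1$.** Now $\delta$ is fixed, and constants may depend on it. Put $\theta_0=(1-1/c)/2$ and $\vartheta=\theta_0^4$. Let $s_m=\lceil(\log m)^{3m}\rceil$, with corresponding $r_m$ and $\xi_m$. Then $\ell(s_m)=\log m+\log\log\log m+O(1)$. For large $m$, (16) gives

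$$\mathbb P_0(F_{s_m})\ge\frac1{C\,m\log m\,\log\log m},$$

which is not summable.

Let $\widetilde F_m$ be the event $F_{s_m}$ computed after replacing the first $r_{m-1}$ samples of arms 1 and 2 by fresh independent copies, drawn anew for each $m$. These events are independent, and $\mathbb P_0(\widetilde F_m)=\mathbb P_0(F_{s_m})$. So almost surely infinitely many of them occur.

For large $m$ and $k\ge\vartheta s_m$, the replacement changes $k\widehat\mu_{i,k}$ by a single $\mathcal N(0,2r_{m-1})$ variable for each arm. Also $r_{m-1}\le Cs_m/(\log m)^3$. By the Borel–Cantelli lemma, almost surely for all large $m$ these empirical means change by at most

$$\frac{\sqrt{8r_{m-1}\log m}}{\vartheta s_m}\le\frac C{\sqrt{s_m}\,\log m}<\xi_m .$$

Hence almost surely there are infinitely many $s$ with

$$B_1(s)<y<B_2(k)\qquad\text{for all }k\in[\vartheta s,r].\tag{17}$$

Since $c(1-\theta_0)>1$, the LIL gives a finite random $k_0$ such that $B_2(k)>\theta_0U(k)$ for $k\ge k_0$. Enlarge $k_0$ so that (4) holds from $k_0$ on. Then $B_2(k)>U(s)>y$ for $k_0\le k\le\vartheta s$.

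Suppose that $B_2(k)>0$ for every $k$. As $y\to0$, for large $s$ we also have $B_2(k)>y$ for all $k<k_0$. Together with (17) this gives (15), so $T<\infty$. By symmetry, $T<\infty$ almost surely on the event that $B_1(k)>0$ for every $k$.

In the remaining case, put $\underline B_j=\inf_kB_j(k)$. Almost surely $\underline B_1,\underline B_2<0$. Since $B_j(k)\to\mu_j$, each $\underline B_j$ equals either $\mu_j$ or one of the values $B_j(k)$, and for $j=1,2$ it is the latter. The variables $B_j(k)$ have continuous laws and are independent across arms, and $\mu_3,\dots,\mu_n$ are distinct. So almost surely one arm $i$ has $\underline B_i>\underline B_j$ for all $j\ne i$.

Each other arm $j$ then has some $k$ with $B_j(k)<\underline B_i$, and is sampled at most $k$ times. Arm $i$ therefore satisfies (1) eventually. Thus $\mathbb P_0(T<\infty)=1$, and (14) proves part 1. ∎
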